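# Debiasing the Lasso with Unknown Covariance: How Many Coordinates Must Stay Biased?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider linear regression with $n$ samples, $p\ge n$ Gaussian covariates and $s_0$ non-zero coefficients. When the design covariance is known, the debiased Lasso yields confidence intervals of length of order $n^{-1/2}$ for $s_0=o(n/(\log p)^2)$. When it is unknown and unstructured, and $s_0\le p^\eta$ with $\eta<1/2$, no method does so for $s_0\gg\sqrt n/\log p$. This impossibility result concerns the single worst coordinate. We ask how many coordinates it can affect at the same time.

The answer is of order $(s_0\log p)^2/n$. A new debiasing matrix, which needs no sparsity of the precision matrix, attains this number, and no estimator improves on it. In particular, $s_0=o(n/(\log p)^2)$ is necessary and sufficient for only $o(s_0)$ coordinates to be affected. Sparsity of the precision matrix helps in an all-or-nothing way.

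Under the planted clique hypothesis, polynomial-time methods fail instead on $s_0^{1-o(1)}$ coordinates. As an application, we find the minimax rate and the best polynomial-time rate for estimation in $\ell_q$ norm. They differ by a power of $n$ for every $2<q<\infty$, even for covariances that tend to the identity.

## 1 Introduction

### 1.1 Background

We observe a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$ related by
$$y=X\theta^*+w,\qquad w\sim\mathsf N(0,\sigma^2 I).\tag{1}$$
The rows of $X$ are i.i.d. $\mathsf N(0,\Sigma)$ and independent of $w$, and $\theta^*$ has at most $s_0$ non-zero entries. Write $\Omega=\Sigma^{-1}$ and $\widehat\Sigma=X^{\mathsf T}X/n$. The Lasso and its debiased version [ZZ14, vdGBRD14, JM14] are
$$\widehat\theta\in\arg\min_\theta\Big\{\frac1{2n}\|y-X\theta\|_2^2+\lambda\|\theta\|_1\Big\},\qquad \widehat\theta^{\rm d}=\widehat\theta+\frac1nMX^{\mathsf T}(y-X\widehat\theta),\tag{2}$$
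where the matrix $M$ is computed from $X$. Substituting (1) gives
$$\sqrt n(\widehat\theta^{\rm d}-\theta^*)=Z+R,\qquad Z=\frac{MX^{\mathsf T}w}{\sqrt n},\qquad R=\sqrt n(M\widehat\Sigma-I)(\theta^*-\widehat\theta).\tag{3}$$
Given $X$, the vector $Z$ is Gaussian. Inference on $\theta_i^*$ is therefore possible whenever the bias $R_i$ is small. With no structure on $\Omega$, the available guarantee is [JM14]
$$\|R\|_\infty\lesssim\frac{s_0\log p}{\sqrt n},\tag{4}$$
which is useful only for $s_0\ll\sqrt n/\log p$.

Javanmard and Montanari [JM18] showed, under a regularity condition on $\Sigma$, that $s_0\ll n/(\log p)^2$ suffices if $\Omega$ is known. The same holds if the rows of $\Omega$ have $s_\Omega\ll\sqrt n/\log p$ non-zero entries. Building on Cai and Guo [CG17], they also proved that $\|R\|_\infty$ cannot be made small when both $s_0$ and $s_\Omega$ are much larger than $\sqrt n/\log p$.

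That lower bound exhibits one bad coordinate. It does not say whether such a coordinate is an isolated case or is typical of the non-zero coefficients. We therefore ask:

> *For a single unknown pair $(\theta^*,\Sigma)$, on how many coordinates must inference at scale $n^{-1/2}$ fail?*

The number to beat is $s_0$, not $p$, since the zero estimator is exact outside the support.

### 1.2 Main results

The bound (4) is obtained by making every entry of $M\widehat\Sigma-I$ at most $\mu\asymp\sqrt{(\log p)/n}$ in magnitude. This allows a $k\times k$ submatrix to have operator norm $\mu k$, so that many rows can align with the same error vector. For $M=\Omega$, however, these norms are at most $\mu\sqrt k$. The latter property involves only $M$ and $X$. It can thus be imposed as a constraint on $M$, even when $\Omega$ cannot be estimated.

We give simplified statements here. The precise ones are in Sections 3 to 5.

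**Theorem 1.1 (Few biased coordinates).** *Suppose that $\Sigma$ is well conditioned and $n\ge Cs_0\log p$. There is a matrix $M$, computed from $X$ alone, such that with high probability*
$$\max_{|A|\le s_0}\|R_A\|_2\lesssim\frac{s_0\log p}{\sqrt n}.$$

The right-hand side of (4) thus bounds the Euclidean norm of the $s_0$ largest biases together. For $s_0\ll n/(\log p)^2$, only $O((s_0\log p)^2/n)$ coordinates can have a bias of order one.

To discuss optimality, give each coordinate of an estimator the smallest half-width that yields coverage $1-\alpha$. Let $\ell_m^*$ be the minimax value of the $m$-th largest half-width. Earlier lower bounds correspond to $m=1$.

**Theorem 1.2 (Optimality).** *Suppose that $s_0\ll n/\log p$ and $s_0\le p^\eta$ with $\eta<1/2$. For $1\le m\le cs_0$,*
$$\ell_m^*\asymp\frac1{\sqrt n}+\frac{s_0\log p}{n\sqrt m}.$$

**Remark 1.3.** It follows that intervals of length $O(n^{-1/2})$ with $o(s_0)$ exceptions exist if and only if $s_0=o(n/(\log p)^2)$. The sufficient condition of [JM18] for known covariance is therefore the exact threshold of this problem, including the power of the logarithm.

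The matrix in Theorem 1.1 solves a convex program with exponentially many constraints. Our last main result indicates that this cost cannot be avoided.

**Theorem 1.4 (Polynomial time).** *Let $s_0$, $m$ and $p$ be powers of $n$, with $\sqrt n\ll s_0\ll\min(n,\sqrt p)$ and $m\ll s_0$. Under the planted clique hypothesis, the best $m$-th largest half-width attainable in polynomial time is*
$$\min\Big\{\frac{s_0}{n},\sqrt{\frac{s_0}{nm}}\Big\}\,n^{o(1)}.$$

The first term is attained by the debiased Lasso of [JM14], and the second by the Lasso itself.

### 1.3 Extensions and applications

**Sparse precision matrices.** For $m=1$, the two sparsity levels enter only through $\min(s_0,s_\Omega)$. The number of bad coordinates does not share this symmetry. It grows quadratically in $s_0$. As $s_\Omega$ crosses $\sqrt n/\log p$, it jumps from zero to $s_0^2n^{-1-o(1)}$, nearly its value for unstructured $\Omega$ (Corollary 4.3).

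**Estimation in $\ell_q$ norm.** The same results determine the optimal $\ell_q$ error for $2\le q\le\infty$ (Theorem 6.1). The table summarizes the regime of Theorem 1.4, up to factors $n^{o(1)}$.

| | Coordinates without $n^{-1/2}$ inference | $\ell_q$ error |
|---|---|---|
| All estimators | $s_0^2/n$ | $s_0^{1/q}n^{-1/2}+s_0/n$ |
| Polynomial time | $s_0$ | $(s_0/n)^{1-1/q}$ |

**Non-Gaussian designs.** The proof of Theorem 1.1 uses the law of $X$ only through Bernstein's inequality. It applies unchanged when the rows of $X\Sigma^{-1/2}$ are independent, isotropic and sub-Gaussian.

### 1.4 Organization and contributions

1. Section 3 constructs the estimator and gives its Gaussian limit outside a small set of coordinates.
2. Section 4 gives the matching minimax lower bound, and its version for sparse precision matrices.
3. Section 5 treats polynomial-time estimators.
4. Section 6 applies these results to $\ell_q$ loss.

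Section 2 reviews earlier work. The main proofs are in Sections 7 to 9, and the remaining ones are in the appendices.

## 2 Related work

Gaussian limits for most coordinates were obtained in [JM13], assuming an accurate estimate of $\Omega$. The idea of controlling $R$ in Euclidean norm on subsets of coordinates comes from that paper. Results for most coordinates or directions with $n\asymp p$ appear in [BZ23, CMW23], where $\Sigma$ is known. The idea of choosing $M$ by a convex program for which $\Omega$ is feasible is due to [JM14]. Our upper bound combines these two ideas, and its proof is short.

Lower bounds for one coordinate go back to [RSZZ15, CG17]. They were extended to sparse $\Omega$ in [JM18, Proposition 4.2], and Bellec and Zhang [BZ22] showed that the extended bound is attained. For unstructured $\Omega$, our prior is essentially that of [CG17], spread over several coordinates. For sparse $\Omega$ we need a different prior, built on a random bipartite graph, and a different analysis.

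The closest work on computation is by Xie and Huang [XH26]. They study separation rates and computational barriers for testing one prespecified linear functional under unknown covariance. Our question concerns all coordinates at once, and we determine both sides of the gap. Our reduction belongs to the line of work [BR13, MW15, GMZ17, BBH18], and we indicate the borrowed steps in Section 9. The polynomial gaps for sparse regression in [ZWJ14, KKMR24] rely on ill-conditioned designs, whereas our hard instances have $\|\Sigma-I\|_2\to0$.

For $q>2$, the $\ell_q$ rate $s_0^{1/q}\sqrt{(\log p)/n}$ is known under invertibility conditions tailored to $q$ [YZ10]. Zhang and Zhang [ZZ12] point out that sparse and restricted eigenvalue conditions do not deliver it. Theorem 6.1 identifies what is attainable under eigenvalue conditions alone.

## 3 Main results: a Gaussian limit outside a small set

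### 3.1 General notations

Let $[p]=\{1,\dots,p\}$. For a matrix $Q$, we write $\|Q\|_2$ for the operator norm, $\|Q\|_F$ for the Frobenius norm and $\|Q\|_\infty$ for the largest $\ell_1$ norm of a row. We also set
$$\|Q\|_{[k]}=\max_{|A|\le k,\ |A'|\le k}\|Q_{A,A'}\|_2 .$$
In particular, $\|Q\|_{[1]}$ is the largest magnitude of an entry.

Fix constants $0<C_{\min}<1<C_{\max}$. The parameter space $\Gamma(s_0)$ consists of the triples $\gamma=(\theta^*,\Sigma,\sigma)$ such that
$$\|\theta^*\|_0\le s_0,\qquad C_{\min}I\preceq\Sigma\preceq C_{\max}I,\qquad 1/2\le\sigma\le1 .$$
Throughout, $p\ge n$, $\lambda=6\sqrt{C_{\max}(\log p)/n}$ and $h=\widehat\theta-\theta^*$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on quantities declared fixed.

### 3.2 Preliminaries

Sort the entries of a vector $v$ by magnitude and cut them into blocks of size $k$. Each entry is bounded by the average magnitude in the preceding block. This yields $k$-sparse vectors $v^{(l)}$ with
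$$v=\sum_lv^{(l)},\qquad\sum_l\|v^{(l)}\|_2\le\|v\|_2+\|v\|_1/\sqrt k.\tag{5}$$

The next two lemmas are standard. Their proofs are in Appendix A.

**Lemma 3.1.** *There is a constant $a_0$ such that, for $\mu=a_0\sqrt{(\log p)/n}$, the following has probability at least $1-1/p$. Each of the matrices*
$$Q=\widehat\Sigma-\Sigma,\qquad Q=\Omega\widehat\Sigma-I,\qquad Q=\Omega\widehat\Sigma\Omega-\Omega$$
*satisfies $\|Q\|_{[k]}\le\mu\sqrt k$ for all $1\le k\le n/\log p$.*

Let $\mathcal E$ be the intersection of this event with $\{\|X^{\mathsf T}w\|_\infty\le n\lambda/2\}$.

**Lemma 3.2.** *If $n\ge Cs_0\log p$, then $\mathbb P(\mathcal E)\ge1-3/p$, and on $\mathcal E$*
$$\|h\|_1\le4\sqrt{s_0}\,\|h\|_2,\qquad\|h\|_2\le6\lambda\sqrt{s_0}/C_{\min}.$$

The third lemma turns a random exceptional set into a deterministic one.

**Lemma 3.3.** *Suppose that on an event $\mathcal F$, at most $\varepsilon m$ of the events $F_1,\dots,F_p$ occur. Then $\mathbb P(F_i)\le\mathbb P(\mathcal F^c)+\varepsilon$ for all $i$ outside a set of fewer than $m$ indices.*

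*Proof.* The sum $\sum_i\mathbb P(F_i\cap\mathcal F)$ is at most $\varepsilon m$, so fewer than $m$ of its terms exceed $\varepsilon$. ∎

### 3.3 Statement of the main theorem

Let $M$ solve
$$\begin{aligned}&\text{minimize}&&\max_{i\in[p]}\,(M\widehat\Sigma M^{\mathsf T})_{ii}\\&\text{subject to}&&\|M\widehat\Sigma-I\|_{[k]}\le\mu\sqrt k\quad\text{for all }1\le k\le n/\log p,\end{aligned}\tag{6}$$
and set $M=I$ if the program is infeasible. The program depends on $M$ only through $MX^{\mathsf T}$, in which the objective is coercive. The minimum is therefore attained whenever the program is feasible. Define $\widehat\theta^{\rm d}$ by (2), and put $V_i=(M\widehat\Sigma M^{\mathsf T})_{ii}$. The construction does not use $s_0$.

**Theorem 3.4.** *Let $\gamma\in\Gamma(s_0)$ and $n\ge Cs_0\log p$. In the decomposition (3), $Z|X\sim\mathsf N(0,\sigma^2M\widehat\Sigma M^{\mathsf T})$. On the event $\mathcal E$, which has probability at least $1-3/p$,*
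$$\max_{|A|\le s_0}\|R_A\|_2\le\Delta\equiv C\,\frac{s_0\log p}{\sqrt n},\tag{7}$$
$$\frac1{8C_{\max}}\le V_i\le\max_j\Omega_{jj}+\mu\qquad\text{for all }i\in[p].\tag{8}$$

**Corollary 3.5.** *Under the same assumptions, for each $1\le m\le s_0$ there is a deterministic set $E$ with $|E|<m$ such that, for all $i\notin E$,*
$$\sup_x\bigg|\mathbb P\bigg(\frac{\sqrt n(\widehat\theta_i^{\rm d}-\theta_i^*)}{\sigma\sqrt{V_i}}\le x\bigg)-\Phi(x)\bigg|\le C\bigg(\frac{(s_0\log p)^2}{nm}\bigg)^{1/3}+\frac3p .$$

Take $m\gg(s_0\log p)^2/n$, and let $\widehat\sigma$ be consistent for $\sigma$. The intervals $\widehat\theta_i^{\rm d}\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma\sqrt{V_i/n}$ then have asymptotic coverage $1-\alpha$ for every $i\notin E$. If $s_0\ll\sqrt n/\log p$, we may take $m=1$, so that $E$ is empty.

**Remark 3.6.** The set $E$ depends on the unknown $\gamma$. This is unavoidable, because the lower bound of [CG17] applies to each fixed coordinate. Note also that (8) compares $V_i$ with $\max_j\Omega_{jj}$. We do not claim the bound $\Omega_{ii}$ for each $i$.

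## 4 Minimax lower bounds

Fix $\alpha\in(0,1/2)$. For an estimator $\widetilde\theta$, possibly randomized, the half-width needed at coordinate $i$ is
$$r_i(\widetilde\theta;\gamma)=\min\big\{r\ge0:\ \mathbb P_\gamma(|\widetilde\theta_i-\theta_i^*|\le r)\ge1-\alpha\big\}.$$
Let $r_{(m)}$ be the $m$-th largest of $r_1,\dots,r_p$, and define
$$\ell_m(\widetilde\theta;\Gamma)=\sup_{\gamma\in\Gamma}r_{(m)}(\widetilde\theta;\gamma),\qquad\ell_m^*(\Gamma)=\inf_{\widetilde\theta}\ell_m(\widetilde\theta;\Gamma).$$
We let $n\to\infty$ in the regime
$$s_0\to\infty,\qquad s_0\log p=o(n),\qquad s_0\le p^\eta\ \text{ for a fixed }\eta<1/2.\tag{9}$$
The last condition is also present in [CG17, JM18]. Our upper bounds do not use it.

**Theorem 4.1 (Unstructured precision matrix).** *Under (9), uniformly over $1\le m\le(1-2\alpha)s_0/16$,*
$$\ell_m^*(\Gamma(s_0))\asymp\frac1{\sqrt n}+\frac{s_0\log p}{n\sqrt m}.$$

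A restriction of this kind on $m$ is needed, since $\ell_m^*=0$ for $m>s_0$.

Next fix $\rho>1$. Let $\Gamma(s_0,s_\Omega)\subseteq\Gamma(s_0)$ be defined by two further conditions:

- every row of $\Omega$ has at most $s_\Omega$ non-zero off-diagonal entries;
- $\|(\Sigma_{T,T})^{-1}\|_\infty\le\rho$ for all $T\subseteq[p]$.

After $X$ is rescaled by a constant, these conditions imply the assumptions of [JM18].

**Theorem 4.2 (Sparse precision matrix).** *Under the assumptions of Theorem 4.1, let $(\log n)^2\le s_\Omega\le s_0$ and*
$$\Xi=\min\Big\{\frac{s_0}{s_\Omega},\ \frac{s_0^2\log p}{m\,s_\Omega^2}\Big\}.$$
*Then*
$$\ell_m^*(\Gamma(s_0,s_\Omega))\gtrsim\min\bigg\{\frac{s_\Omega}{n}\sqrt{\log p\cdot\log(1+\Xi)},\ \sqrt{\frac{\log p}n}\bigg\}.$$

We can now count the bad coordinates. For a large fixed $L$, let
$$N^*(\Gamma)=\inf_{\widetilde\theta}\sup_{\gamma\in\Gamma}\#\big\{i:\ r_i(\widetilde\theta;\gamma)>L/\sqrt n\big\}.$$

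**Corollary 4.3.** *Assume (9) and $\sqrt n/\log p\ll s_0\ll n/(\log p)^2$. Then*
$$N^*(\Gamma(s_0))\asymp\frac{(s_0\log p)^2}{n}.$$
*Suppose in addition that $p\le n^C$ and $s_0\ge n^{1/2+c}$ for some fixed $c,C>0$.*

1. *If $s_\Omega\ll\sqrt n/\log p$, then $N^*(\Gamma(s_0,s_\Omega))=0$ for large $n$.*
2. *If $s_\Omega\gg\sqrt n/\log p$, then $N^*(\Gamma(s_0,s_\Omega))\ge s_0^2\,n^{-1-o(1)}$.*
3. *If $s_\Omega\gg\sqrt{n/\log p}$, then $N^*(\Gamma(s_0,s_\Omega))\asymp(s_0\log p)^2/n$.*

Part 1 restates the result of [JM18]. The corollary is proved in Appendix B.

## 5 Polynomial-time estimators

Let $\widehat\theta^{(1)}$ be the debiased estimator obtained by keeping only the constraint $k=1$ in (6). The rows of $M$ can then be optimized separately, and this is the polynomial-time method of [JM14]. From here on, $\ell_m(\widetilde\theta)$ stands for $\ell_m(\widetilde\theta;\Gamma(s_0))$.

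**Proposition 5.1.** *Under (9), for all $m\ge1$,*
$$\ell_m(\widehat\theta^{(1)})\lesssim\frac1{\sqrt n}+\frac{s_0\log p}{n},\qquad\ell_m(\widehat\theta)\lesssim\sqrt{\frac{s_0\log p}{nm}}.$$

The converse is conditional on the following widely used hypothesis; see [BBH18].

**Planted clique hypothesis.** *Let $N\to\infty$ and $K\le N^{1/2-c}$ for a fixed $c>0$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on $K$ uniformly chosen vertices. For every sequence of randomized polynomial-time tests, the two error probabilities sum to at least $1-o(1)$.*

As is customary for reductions to Gaussian models, algorithms may perform real arithmetic and sample uniform and Gaussian variables at unit cost. The hypothesis is understood in this model.

**Theorem 5.2.** *Assume the planted clique hypothesis. Let*
$$s_0=\lfloor n^\beta\rfloor,\qquad m=\lfloor n^{\beta_1}\rfloor,\qquad p=\lfloor n^{\beta_2}\rfloor,$$
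*with fixed exponents $1/2<\beta<1$, $0\le\beta_1<\beta$ and $\beta_2>2\beta$. For every polynomial-time estimator $\widetilde\theta$, every $\varepsilon>0$ and all large $n$,*
$$\ell_m(\widetilde\theta)\ge n^{-\varepsilon}\frac{s_0}{\sqrt{n(n+ms_0)}}.$$
*The bound remains true on a subset of $\Gamma(s_0)$ on which $\|\Sigma-I\|_2=o(1)$.*

This matches the smaller of the two bounds in Proposition 5.1. For every $\beta_1<\beta$ and small enough $\varepsilon$, it is much larger than $n^{-1/2}$. Polynomial-time inference at that scale therefore fails on $s_0^{1-o(1)}$ coordinates.

## 6 Other applications: estimation in $\ell_q$ norm

Let $\mathsf R_q(\widetilde\theta)$ be the smallest $r$ such that $\mathbb P_\gamma(\|\widetilde\theta-\theta^*\|_q\le r)\ge3/4$ for all $\gamma\in\Gamma(s_0)$.

**Theorem 6.1.** *Assume (9), and let $2\le q\le\infty$.*

*(a) The minimax rate is*
$$\inf_{\widetilde\theta}\mathsf R_q(\widetilde\theta)\asymp s_0^{1/q}\sqrt{\frac{\log p}n}+\frac{s_0\log p}n .$$
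*It is attained, for all $q$ at once, by soft thresholding $\widehat\theta^{\rm d}$ at level $C\sqrt{(\log p)/n}$.*

*(b) There is a polynomial-time estimator with*
$$\mathsf R_q\lesssim s_0^{1/q}\sqrt{\frac{\log p}n}+\Big(\frac{s_0\log p}n\Big)^{1-1/q}.$$

*(c) Under the assumptions of Theorem 5.2, every polynomial-time estimator has $\mathsf R_q\ge n^{-\varepsilon}(s_0/n)^{1-1/q}$, for every $\varepsilon>0$ and all large $n$.*

By (a), the classical rate $s_0^{1/q}\sqrt{(\log p)/n}$ is attainable exactly when
$$s_0\lesssim(n/\log p)^{q/(2q-2)}.$$
The exponent decreases continuously from $1$ at $q=2$ to $1/2$ at $q=\infty$. By (b) and (c), the corresponding exponent for polynomial-time methods is $1/2$ for every $q>2$.

Up to logarithms, $(s_0/n)^{1-1/q}$ exceeds the two terms in (a) by the factors $(s_0/\sqrt n)^{1-2/q}$ and $(n/s_0)^{1/q}$. There is thus a polynomial gap for all $2<q<\infty$, and none at either endpoint. The theorem is proved in Appendix C.

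## 7 Proof of Theorem 3.4 and of the upper bounds

**Proof of Theorem 3.4.** The law of $Z$ follows from the independence of $w$ and $X$. We work on $\mathcal E$, with $C$ large enough that $\mu\le1/2$ and $s_0\le n/\log p$.

By Lemma 3.1, $\Omega$ is feasible for (6). Hence
$$V_i\le\max_j(\Omega\widehat\Sigma\Omega)_{jj}\le\max_j\Omega_{jj}+\mu .$$
The constraint $k=1$ and the Cauchy–Schwarz inequality give
$$1/4\le(M\widehat\Sigma)_{ii}^2\le V_i\widehat\Sigma_{ii}\le2C_{\max}V_i .$$
This proves (8).

Now let $|A|\le s_0$, and split $h$ as in (5) with $k=s_0$. By Lemma 3.2, $\sum_l\|h^{(l)}\|_2\le5\|h\|_2$. Therefore
$$\|R_A\|_2\le\sqrt n\,\|M\widehat\Sigma-I\|_{[s_0]}\sum_l\|h^{(l)}\|_2\le\frac{30\sqrt n\,\mu\lambda s_0}{C_{\min}},$$
which is (7). ∎

**Proof of Corollary 3.5 and of the upper bound in Theorem 4.1.** Let $0<\varepsilon\le1$. Since $\varepsilon m\le s_0$, the bound (7) shows that on $\mathcal E$ at most $\varepsilon m$ coordinates have $|R_i|>\Delta/\sqrt{\varepsilon m}$. Apply Lemma 3.3 to the events $F_i=\mathcal E^c\cup\{|R_i|>\Delta/\sqrt{\varepsilon m}\}$. Outside a set of fewer than $m$ indices, it gives
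$$\mathbb P\big(\mathcal E\text{ holds and }|R_i|\le\Delta/\sqrt{\varepsilon m}\big)\ge1-\varepsilon-3/p.\tag{10}$$
Moreover, $Z_i/(\sigma\sqrt{V_i})$ is exactly standard Gaussian.

For the corollary, take $\varepsilon=(\Delta^2/m)^{1/3}$. The claim is trivial if this exceeds one. Otherwise the threshold in (10) equals $\varepsilon$, and the claim follows from the lower bound in (8) and the Lipschitz continuity of $\Phi$.

For Theorem 4.1, take $\varepsilon=\alpha/3$. By the upper bound in (8), $\mathbb P(\mathcal E,\ |Z_i|>C)\le\alpha/3$ for large $C$. Hence $r_i\le(C+\Delta/\sqrt{\varepsilon m})/\sqrt n$ outside the exceptional set. ∎

**Proof of Proposition 5.1.** For $\widehat\theta^{(1)}$, the bounds (8) hold with the same proof. On $\mathcal E$ we also have $\|R\|_\infty\le\sqrt n\mu\|h\|_1\lesssim s_0\log p/\sqrt n$. This gives the first claim.

On $\mathcal E$, at most $\alpha m/2$ coordinates have $h_i^2>Cs_0\log p/(\alpha nm)$, by Lemma 3.2. Lemma 3.3 gives the second claim. ∎

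## 8 Proof of the lower bounds in Theorems 4.1 and 4.2

### 8.1 Outline of the proof

We connect $t\asymp m$ target covariates to $s\asymp s_0$ confounders through a bipartite graph. The confounders are weakly correlated with $y$ and are hidden among the other columns. The targets are independent of $y$, but their regression coefficients are non-zero, because they cancel the effect that passes through the confounders. Replacing $y$ by $-y$ flips all of these coefficients. We show that it barely changes the law of the data.

For Theorem 4.1 the graph is complete. For Theorem 4.2 it must be sparse and random. The covariance of the targets then depends on the whole graph, which complicates a direct second moment calculation. We avoid this difficulty by replacing the confounders with pure noise one at a time.

### 8.2 Technical steps

Set $s=\lfloor s_0/2\rfloor$ and $t=\lceil4m/(1-2\alpha)\rceil$. For large $n$ we have $t\le s$ and $t+s\le p/2$.

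**Lemma 8.1.** *Suppose that, under some prior on $\Gamma$, every estimator satisfies $\mathbb P(|\widetilde\theta_i-\theta_i^*|\ge\tau)>(1+2\alpha)/4$ for all $i\le t$. Then $\ell_m^*(\Gamma)\ge\tau$.*

*Proof.* For any estimator, some $\gamma\in\Gamma$ satisfies
$$\sum_{i\le t}\mathbb P_\gamma(|\widetilde\theta_i-\theta_i^*|\ge\tau)>t(1+2\alpha)/4\ge\alpha t+m .$$
At least $m$ terms of the sum exceed $\alpha$, and $r_i\ge\tau$ for each of them. ∎

• *The term $n^{-1/2}$.* Take $\Sigma=I$ and $\sigma=1$. Let $\theta_1^*,\dots,\theta_t^*$ be independent and uniform on $\{\pm\tau\}$, and let the other entries vanish. Flipping one sign gives Kullback–Leibler divergence $2n\tau^2$, hence total variation distance at most $\sqrt n\tau$. The probability in Lemma 8.1 is thus at least $(1-\sqrt n\tau)/2$, and we may take $\tau=(1-2\alpha)/(4\sqrt n)$.

• *The prior.* Let $a,\nu>0$, and let $B\in\{0,1\}^{t\times s}$ be random, with columns $b_1,\dots,b_s$. Let $\iota:[s]\to\{t+1,\dots,p\}$ be an independent uniform injection. Given $(B,\iota)$, each observation is generated from independent variables
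$$z\sim\mathsf N\big(0,(I_t-a^2BB^{\mathsf T})^{-1}\big),\qquad\xi\sim\mathsf N(0,I_s),\qquad w\sim\mathsf N(0,1-s\nu^2)$$
by setting
$$u=aB^{\mathsf T}z+\xi,\qquad y=\nu\sum_{j\le s}\xi_j+w.\tag{11}$$
The covariate vector has $z$ in its first $t$ positions and $u_j$ in position $\iota(j)$. Its other entries are independent standard Gaussians.

The precision matrix of $(z,u)$ is
$$\begin{pmatrix}I_t&-aB\\-aB^{\mathsf T}&I_s\end{pmatrix},\tag{12}$$
so $\|\Omega-I\|_2=a\|B\|_2$. Substituting $\xi=u-aB^{\mathsf T}z$ shows that (11) is an instance of (1), with $\sigma^2=1-s\nu^2$ and
$$\theta^*_{\iota(j)}=\nu\quad(j\le s),\qquad\theta_i^*=-a\nu\sum_jB_{ij}\quad(i\le t).\tag{13}$$
All other coefficients vanish, so $\|\theta^*\|_0\le s_0$.

Let $P_+$ be the law of the $n$ observations, averaged over $(B,\iota)$. Let $P_-$ be its image under $y\mapsto-y$, which replaces $\theta^*$ by $-\theta^*$. Suppose that ${\rm TV}(P_+,P_-)\to0$, and that $\min_{i\le t}|\theta_i^*|\ge\tau$ with probability tending to one. Under the equal mixture of the two priors, any estimator then misses the sign of $\theta_i^*$ with probability at least $1/2-o(1)$. Lemma 8.1 gives $\ell_m^*\ge\tau$.

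Write $B_{\sim k}$ for $B$ without its $k$-th column, and set $\Sigma_k=(I_t-a^2B_{\sim k}B_{\sim k}^{\mathsf T})^{-1}$.

**Lemma 8.2 (Hiding bound).** *There are universal constants $c_0,C_1>0$ with the following property. Suppose that $s\nu^2\le c_0$ and that, almost surely, $a\|B\|_2\le c_0$ and each column of $B$ has at most $D$ ones. Suppose also that, for every $k$,*
$$\mathbb E\big[\exp\big(C_1na^2\langle b,\Sigma_kb'\rangle\big)\,\big|\,B_{\sim k}\big]\le\mathsf M,$$
*where $b,b'$ are conditionally independent copies of $b_k$ given $B_{\sim k}$. Then*
$${\rm TV}(P_+,P_-)^2\le\frac{2s^2}{p}\,\mathsf M\,\exp\big\{C_1n(\nu^2+a^4D^2)\big\}.$$

In both applications we take $\nu=c\sqrt{(\log p)/n}$ with $c$ small. By (9), $s\nu^2\to0$.

• *Proof of Theorem 4.1.* Let $B$ be the all-ones matrix, with $D=t$ and $a=\nu/\sqrt t$. Then $a^2\|B\|_2^2=s\nu^2\to0$, so the prior is supported on $\Gamma(s_0)$. We have $a^4D^2=\nu^4$ and $a^2\langle b,\Sigma_kb'\rangle\le2\nu^2$. Lemma 8.2 gives
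$${\rm TV}(P_+,P_-)^2\le2p^{\,2\eta-1+4C_1c^2},$$
which vanishes for small $c$. By (13), $|\theta_i^*|=s\nu^2/\sqrt t\asymp s_0\log p/(n\sqrt m)$ for all $i\le t$. ∎

• *Proof of Theorem 4.2.* Set
$$\pi=\frac{s_\Omega}{8s},\qquad D=2\pi t+2\log n,\qquad a=c\min\bigg\{\sqrt{\frac{\log(1+\Xi)}n},\ \frac1{s_\Omega}\bigg\}.$$
Let $B$ have i.i.d. Bernoulli$(\pi)$ entries, conditioned on all row sums being at most $s_\Omega/4$ and all column sums being at most $D$.

Before conditioning, a column sum exceeds $D$ with probability at most $e^{(e-1)\pi t-D}\le n^{-2}$. A row sum has mean $s_\Omega/8$, and leaves $[s_\Omega/16,s_\Omega/4]$ with probability at most $2e^{-s_\Omega/64}$. Since $s_\Omega\ge(\log n)^2$, the conditioning event has probability $1-o(1)$. For the same reason, with probability $1-o(1)$ under the prior,
$$\min_{i\le t}|\theta_i^*|\ge a\nu s_\Omega/16 .$$
This is the order claimed in the theorem.

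We next check that the prior is supported on $\Gamma(s_0,s_\Omega)$. For large $n$, $D\le s_\Omega$. By (12), each row of $\Omega$ has at most $s_\Omega$ non-zero off-diagonal entries, and
$$\|\Omega-I\|_2\le\|\Omega-I\|_\infty\le as_\Omega\le c .$$
Neumann series give $\|\Sigma-I\|_\infty\le c/(1-c)$, and then $\|(\Sigma_{T,T})^{-1}\|_\infty\le(1-c)/(1-2c)$ for every $T$. All the constraints thus hold for small $c$. The Neumann series for $\Sigma_k$ also shows that it has non-negative entries and that $\|\Sigma_k\|_\infty\le2$.

It remains to apply Lemma 8.2. Fix $B_{\sim k}$ and $b$, and put $f=\Sigma_kb$. Then $0\le f_i\le2$ and $\sum_if_i\le2D$. The vector $b'$ has a product law conditioned on a decreasing event. By Harris's inequality [Har60], such conditioning can only reduce the mean of an increasing function. Using also the convexity of the exponential,
$$\mathbb E_{b'}\,e^{C_1na^2\langle f,b'\rangle}\le\prod_{i\le t}\big(1+\pi(e^{C_1na^2f_i}-1)\big)\le\exp\big\{\pi D\,(e^{2C_1na^2}-1)\big\}.$$
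If $2C_1c^2\le1$, then
$$e^{2C_1na^2}-1\le(1+\Xi)^{2C_1c^2}-1\le2C_1c^2\,\Xi .$$
Since $\pi\le s_\Omega/s_0$, the definition of $\Xi$ gives
$$\pi\Xi\le1,\qquad\pi^2t\,\Xi\le(t/m)\log p.\tag{14}$$
Hence $\pi D\,\Xi\le C\log p$, and we may take $\mathsf M=p^{Cc^2}$ with $C$ independent of $c$.

Finally, $\log^2(1+\Xi)\le\Xi$ and $\Xi\le n$. Together with (14), this yields
$$na^4D^2\lesssim\frac{\Xi\,\pi^2t^2+(\log n)^4}{n}\lesssim\frac{t\log p+(\log n)^4}n\to0 .$$
Lemma 8.2 now gives ${\rm TV}(P_+,P_-)^2\lesssim p^{\,2\eta-1+Cc^2}$, which vanishes for small $c$. ∎

### 8.3 Proof of Lemma 8.2 (hiding bound)

Define $P^{(k)}$ like $P_+$, except that only $u_1,\dots,u_k$ are inserted in the design. The positions $\iota(k+1),\dots,\iota(s)$ receive independent standard Gaussians, while $z$ and $y$ are generated as before. Then $P^{(s)}=P_+$. Under $P^{(0)}$, the response is symmetric and independent of the design, so $P^{(0)}$ is invariant under $y\mapsto-y$. It follows that
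$${\rm TV}(P_+,P_-)\le2\sum_{k=1}^s{\rm TV}(P^{(k)},P^{(k-1)}).\tag{15}$$

Fix $k$. By convexity of total variation, it suffices to bound the $k$-th term conditionally on $B_{\sim k}$ and $\iota(1),\dots,\iota(k-1)$. A known invertible linear map then turns each observation into the following variables: $\xi_1,\dots,\xi_{k-1}$; the pair
$$\widetilde y=\frac{y-\nu\sum_{j<k}\xi_j}{\sqrt{1-(k-1)\nu^2}},\qquad\widetilde z=\Sigma_k^{-1/2}z;$$
and the remaining $J=p-t-k+1\ge p/2$ covariates. Under both laws, $\xi_1,\dots,\xi_{k-1}$ are standard Gaussian and independent of the rest, so we discard them.

Given $b_k=b$, put
$$g=a\Sigma_k^{1/2}b,\qquad\omega=\frac1{1-\|g\|_2^2},\qquad\widetilde\nu=\frac{\nu}{\sqrt{1-(k-1)\nu^2}}.$$
Then $\widetilde z$ has precision matrix $I-gg^{\mathsf T}$, and $u_k=\langle g,\widetilde z\rangle+\xi_k$. Hence $(\widetilde y,\widetilde z,u_k)\sim\mathsf N(0,I+A_b)$, where
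$$A_b=\begin{pmatrix}0&0&\widetilde\nu\\0&\omega gg^{\mathsf T}&\omega g\\\widetilde\nu&\omega g^{\mathsf T}&\omega\|g\|_2^2\end{pmatrix}.$$

Let $\Lambda$ be the density of the mixture $\mathbb E_b\,\mathsf N(0,I+A_b)^{\otimes n}$ with respect to the standard Gaussian measure. Write $\mathbb E_0$ for expectation under the latter. Let $U$ collect the $n$ copies of $(\widetilde y,\widetilde z)$, and let $x_1,\dots,x_J\in\mathbb R^n$ be the remaining columns. Since $\iota(k)$ is uniform among them, $P^{(k)}$ and $P^{(k-1)}$ have respective densities
$$\frac1J\sum_{l=1}^J\Lambda(U,x_l)\qquad\text{and}\qquad\mathbb E_0[\Lambda(U,x_1)\mid U].$$
Under $\mathbb E_0$, the summands are i.i.d. given $U$. By Cauchy–Schwarz,
$$2\,{\rm TV}(P^{(k)},P^{(k-1)})\le\big(\mathbb E_0\Lambda^2/J\big)^{1/2}.\tag{16}$$

A Gaussian integral gives
$$\mathbb E_0\Lambda^2=\mathbb E_{b,b'}\det(I-A_bA_{b'})^{-n/2}.$$
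With $g',\omega'$ defined from $b'$, we have
$${\rm Tr}(A_bA_{b'})=2\widetilde\nu^2+\omega\omega'\big(2\langle g,g'\rangle+\langle g,g'\rangle^2+\|g\|_2^2\|g'\|_2^2\big).$$
Here $\langle g,g'\rangle=a^2\langle b,\Sigma_kb'\rangle\ge0$, because $\Sigma_k$ has non-negative entries. Also $\|g\|_2^2\le2\min(a^2D,c_0^2)$ and $\|A_b\|_F^2\le C(\nu^2+\|g\|_2^2)$. For small $c_0$ we thus have $\|A_bA_{b'}\|_F\le1/2$, and the power series of the logarithm yields
$$-\log\det(I-A_bA_{b'})\le{\rm Tr}(A_bA_{b'})+\|A_b\|_F^2\|A_{b'}\|_F^2\le2C_1\big(\nu^2+a^4D^2+a^2\langle b,\Sigma_kb'\rangle\big)$$
for a universal $C_1$. Therefore $\mathbb E_0\Lambda^2\le\mathsf M\exp\{C_1n(\nu^2+a^4D^2)\}$. Substituting in (16) and (15) proves the lemma. ∎

## 9 Proof of Theorem 5.2 (computational lower bound)

### 9.1 Outline of the proof

We turn a graph into a regression problem. One part of the planted clique becomes the set of targets, and another becomes the set of confounders. We also add two vertices that are known to lie in the clique, if there is one. The first supplies the response. The second supplies a target whose position we know, but which the estimator cannot tell apart from the other targets. The estimate at that position then reveals whether a clique is present.

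### 9.2 Technical steps

We may assume $\varepsilon<\beta_2-2\beta$. Set
$$\delta=\frac1{s_0\lceil n^\varepsilon\rceil},\quad t=m\lceil\log n\rceil,\quad K=s_0\lceil\log n\rceil,\quad N=\frac K\delta,\quad N_1=\frac t\delta,\quad N_2=\frac{s_0}\delta .$$
Then $K^2/N\le n^{-\varepsilon}\lceil\log n\rceil$, and $N\ge n$ is polynomial in $n$. The hypothesis therefore applies to $(N,K)$. For large $n$ we also have $N_1+N_2+1\le p$. Below, "negligible" means $o(1)$ in total variation.

• *A bipartite subgraph.* Take disjoint sets of $N_1$ and $N_2$ vertices, and form their $N_1\times N_2$ adjacency matrix. Under the null, its entries are independent fair bits. Under the alternative, the clique memberships of these vertices are draws without replacement from an urn with two colors. They are within total variation $4(N_1+N_2)/N=o(1)$ of i.i.d. Bernoulli$(\delta)$ variables [DF80], and we treat them as such.

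• *Two known clique vertices.* This step is a variant of the usual self-reduction for planted clique. Let $\pi_0=1/(4-3\delta)$, and process the columns independently. With probability $\pi_0$, keep the column and prepend the bits $(1,1)$. Otherwise, replace it by fresh fair bits and prepend a uniform choice among $(0,0)$, $(0,1)$ and $(1,0)$. Index the two new rows by $0$ and $1$.

Under the null, the law of each prepended pair has $\chi^2$ divergence $O(\delta^2)$ from uniform. Since $N_2\delta^2\le n^{-\varepsilon}$, the matrix consists of independent fair bits up to a negligible error.

Under the alternative, let $S$ be the set of clique columns that were kept. Let $T$ consist of row $1$ and the original clique rows. Because $(1-\pi_0)/3=\pi_0(1-\delta)$, the prepended pair of a column outside $S$ is exactly uniform. Given $(T,S)$, the matrix therefore equals one on $(\{0\}\cup T)\times S$ and has independent fair bits elsewhere. By binomial concentration, with probability $1-o(1)$,
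$$s_0/8\le|S|\le s_0/2,\qquad t/2\le|T|\le2t\le s_0/2.\tag{17}$$

• *From bits to Gaussians.* We use the device of Ma and Wu [MW15]. Let $\tau_0=3\sqrt{\log n}$ and $\mu_0=1/(2\tau_0)$, and let $\phi$ be the standard Gaussian density. Let $f_1$ be the density of $\mathsf N(\mu_0,1)$ conditioned on $[-\tau_0,\tau_0]$. It is within total variation $O(n^{-4})$ of $\mathsf N(\mu_0,1)$. Moreover $f_1\le(1+o(1))e^{1/2}\phi\le2\phi$, so $f_0=2\phi-f_1$ is a density.

Replace each bit $e$ by an independent draw from $f_e$, using rejection sampling from $\phi$. Capping the number of attempts at $n$ causes a negligible error. A fair bit becomes a standard Gaussian, and fewer than $n^2$ entries are planted. Up to a negligible error, the resulting matrix $W\in\mathbb R^{(N_1+2)\times N_2}$ thus has independent Gaussian entries of variance one. Their means are $\mu_0$ on $(\{0\}\cup T)\times S$ under the alternative, and zero in all other cases.

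• *The regression data.* Draw $y\in\mathbb R^n$ and $X_L\in\mathbb R^{n\times(N_1+1)}$ with independent standard Gaussian entries, and put
$$H=\bigg[\frac{y}{4\sqrt n},\ \frac{X_L}{4\sqrt{n+N_1}}\bigg].$$
With probability $1-o(1)$, we have $\|y\|_2^2\le2n$ and $\|X_L\|_2\le2(\sqrt n+\sqrt{N_1})$, so that $\|H\|_2<1$. If this fails, the test answers arbitrarily. Otherwise we complete the noise to be isotropic, as in [BB20]:
$$X_R=HW+(I_n-HH^{\mathsf T})^{1/2}W'.$$
Here $W'$ has fresh standard Gaussian entries, and a Cholesky factor may serve as the square root. Given $H$, $T$ and $S$, the matrix $X_R$ equals $H\,\mathbb E[W\mid T,S]$ plus i.i.d. standard Gaussian noise. Let $X$ consist of $X_L$, $X_R$ and enough independent Gaussian columns to reach $p$.

Under the null, $(y,X)$ follows (1) with $\gamma=(0,I,1)$, up to a negligible error. Under the alternative, given $(T,S)$ and up to a negligible error, the observations are i.i.d. with
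$$x_j=\nu y+a\sum_{i\in T}x_i+\zeta_j\quad(j\in S),\qquad\nu=\frac{\mu_0}{4\sqrt n},\qquad a=\frac{\mu_0}{4\sqrt{n+N_1}}.$$
Here $y$, the $\zeta_j$ and the covariates outside $S$ are independent standard Gaussians. Gaussian conditioning gives
$$\mathbb E[y\mid x]=\frac{\nu}{1+\nu^2|S|}\sum_{j\in S}\Big(x_j-a\sum_{i\in T}x_i\Big),\qquad\sigma^2=\frac1{1+\nu^2|S|}.$$

On the event (17), $\nu^2|S|\to0$ and $a^2|S||T|\le s_0t/N_1\le n^{-\varepsilon}$. Hence $\|\Sigma-I\|_2\to0$, and the parameter lies in $\Gamma(s_0)$. For every $i\in T$ and large $n$,
$$|\theta_i^*|\ge2\tau,\qquad\text{where}\quad\tau\equiv\frac{a\nu s_0}{32}\ge n^{-\varepsilon}\frac{s_0}{\sqrt{n(n+ms_0)}}.$$
The last inequality uses $N_1\le4ms_0n^\varepsilon\log n$ and $\mu_0^2\asymp1/\log n$.

• *The test.* Permute the columns of $X_L$ uniformly at random, and let $i_0$ be the new position of the column associated with row $1$. Run $\widetilde\theta$ on the permuted data, and declare a clique if $|\widetilde\theta_{i_0}|\ge\tau$. The whole procedure takes polynomial time.

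Suppose that $\ell_m(\widetilde\theta)<\tau$ for infinitely many $n$. For those $n$ and every parameter above, fewer than $m$ coordinates satisfy $\mathbb P_\gamma(|\widetilde\theta_i-\theta_i^*|\ge\tau)>\alpha$. We bound the two errors, ignoring the negligible terms already identified.

Under the null, $i_0$ is uniform on $N_1+1$ positions and independent of the data. The error probability is at most $\alpha+m/N_1$.

Under the alternative, condition on $S$ and on the permuted set $T$. Then $i_0$ is uniform on $T$ and independent of the data. By (17), the error probability is at most $\alpha+2m/t$.

The two errors sum to at most $2\alpha+o(1)$. Since $\alpha<1/2$, this contradicts the hypothesis. ∎

## A Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Fix unit vectors $u,v$. For each of the three matrices, $\langle u,Qv\rangle$ is an average of $n$ independent centered products of two Gaussians of bounded variance. Bernstein's inequality [Ver18] gives
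$$\mathbb P(|\langle u,Qv\rangle|>x)\le2e^{-cn\min(x^2,x)}.$$
For $x=\mu\sqrt k/2$, with $a_0\ge2$ and $k\log p\le n$, this is at most $2p^{-ca_0k/2}$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The operator norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over two such nets. Hence
$$\mathbb P(\|Q\|_{[k]}>\mu\sqrt k)\le2(9p)^{2k}p^{-ca_0k/2}.$$
Sum over $k$ and over the three matrices, and take $a_0$ large. ∎

**Lemma 3.2.** On the event of Lemma 3.1, $\widehat\Sigma_{jj}\le2C_{\max}$ for all $j$. A Gaussian union bound, conditional on $X$, then gives $\mathbb P(\mathcal E)\ge1-3/p$.

We now argue as in [BRT09]. Let $S={\rm supp}(\theta^*)$. On $\mathcal E$, comparing the Lasso objective at $\widehat\theta$ and at $\theta^*$ yields
$$\langle h,\widehat\Sigma h\rangle\le\lambda(3\|h_S\|_1-\|h_{S^c}\|_1).$$
Hence $\|h\|_1\le4\sqrt{s_0}\|h\|_2$ and $\langle h,\widehat\Sigma h\rangle\le3\lambda\sqrt{s_0}\|h\|_2$. By (5),
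$$|\langle h,(\widehat\Sigma-\Sigma)h\rangle|\le25\mu\sqrt{s_0}\|h\|_2^2\le C_{\min}\|h\|_2^2/2$$
when $n\ge Cs_0\log p$. Thus $C_{\min}\|h\|_2^2/2\le3\lambda\sqrt{s_0}\|h\|_2$. ∎

## B Proof of Corollary 4.3

By definition, $\ell_m^*<L/\sqrt n$ implies $N^*<m$, and $\ell_m^*>L/\sqrt n$ implies $N^*\ge m$. Let $m_*=(s_0\log p)^2/n$, so that $1\ll m_*\ll s_0$. The first claim follows from Theorem 4.1, applied with $m=\lceil m_*\rceil$ and with $m=\lfloor c'm_*\rfloor$ for a small $c'=c'(L)$.

*Part 1.* Theorems 1.3 and 3.13 of [JM18] apply on $\Gamma(s_0,s_\Omega)$ when $s_0\ll n/(\log p)^2$ and $s_\Omega\ll\sqrt n/\log p$. They state that, with $M$ computed by the node-wise Lasso, $\sqrt n(\widehat\theta^{\rm d}-\theta^*)$ is a conditionally Gaussian vector plus a remainder that vanishes in sup norm. The conditional variances are bounded with probability tending to one. Hence $\ell_1^*\lesssim n^{-1/2}$.

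For the other two parts we may assume $s_\Omega\le\sqrt n$, since the class grows with $s_\Omega$.

*Part 2.* Take $m=\lfloor s_0^2n^{-1-\varepsilon}\rfloor$ for any small fixed $\varepsilon>0$. Then $\Xi$ is at least a positive power of $n$, so $\log(1+\Xi)\asymp\log p$. Theorem 4.2 gives
$$\ell_m^*\gtrsim\min\big\{s_\Omega\log p/n,\ \sqrt{(\log p)/n}\big\}\gg n^{-1/2}.$$

*Part 3.* Take $m=\lfloor c'm_*\rfloor$. Then $\Xi\sim n/(c's_\Omega^2\log p)\to0$. Theorem 4.2 gives $\ell_m^*\gtrsim(c'n)^{-1/2}$, which exceeds $L/\sqrt n$ for small $c'$. The upper bound is inherited from $\Gamma(s_0)$. ∎

## C Proof of Theorem 6.1

**Upper bound in (a).** Let $\tau=C\sqrt{(\log p)/n}$ be the threshold. By (8), with probability $1-o(1)$ the event $\mathcal E$ holds and $\|Z\|_\infty\le\sqrt n\tau/2$. Let $A$ index the $s_0$ largest values of $|R_i|$. Outside $A$, the bound (7) gives $|R_i|\le\Delta/\sqrt{s_0}\le\sqrt n\tau/2$.

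The thresholded estimator therefore vanishes outside $A\cup{\rm supp}(\theta^*)$. On that set, its error at coordinate $i$ is at most $2\tau+|R_i|\mathbf 1\{i\in A\}/\sqrt n$. Since $q\ge2$, its $\ell_q$ error is at most $2\tau(2s_0)^{1/q}+\Delta/\sqrt n$.

**Part (b).** Let $r=C(\sqrt{(\log p)/n}+s_0\log p/n)$. By the proof of Proposition 5.1, $\|\widehat\theta^{(1)}-\theta^*\|_\infty\le r$ with probability $1-o(1)$. Project the Lasso onto the box of half-width $r$ centered at $\widehat\theta^{(1)}$. When this box contains $\theta^*$, the error at coordinate $i$ is at most $\min(|h_i|,2r)$. The $\ell_q$ error is then at most $\|h\|_2^{2/q}(2r)^{1-2/q}$, and Lemma 3.2 gives the claim.

**Lower bounds.** Fix an estimator, and write $\mathsf R_q$ for its risk. On the event $\{\|\widetilde\theta-\theta^*\|_q\le\mathsf R_q\}$, at most $m/12$ coordinates have error above $(12/m)^{1/q}\mathsf R_q$. Lemma 3.3 with $\varepsilon=1/12$ shows that, at level $\alpha=1/3$,
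$$\mathsf R_q(\widetilde\theta)\ge(m/12)^{1/q}\,\ell_m(\widetilde\theta).\tag{18}$$
Theorem 4.1 with $m=1$ now gives the term $s_0\log p/n$ in (a). Theorem 5.2 with $\beta_1=1-\beta$, so that $m\asymp n/s_0$, gives (c).

For the remaining term in (a), take $\Sigma=I$ and $\sigma=1$. There are $\exp(cs_0\log(p/s_0))$ binary vectors with $s_0$ ones and pairwise Hamming distance at least $s_0/2$ [Mas07, Lemma 4.10]. Scale them by $\tau=c'\sqrt{(\log p)/n}$. The pairwise Kullback–Leibler divergences are at most $ns_0\tau^2$, and $\log(p/s_0)\asymp\log p$ by (9). For small $c'$, Fano's inequality shows that every decoder errs with probability at least $1/2$ at one of these vectors. Hence $\mathsf R_q\ge\frac\tau2(s_0/2)^{1/q}$. ∎
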